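# NONSINGULARITY CONDITIONS FOR HOMOGENEOUS COMPLEMENTARITY FUNCTIONS OF NONLINEAR SDPS, AND A NONCOMMUTATIVE KIRSZBRAUN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Pan, and Chen proved that, at a local minimizer of a nonlinear semidefinite program satisfying Robinson's constraint qualification, Clarke's Jacobian of the Fischer–Burmeister system is nonsingular exactly when the KKT point is strongly regular. We study which complementarity functions share this property. Let $\Phi$ be normalized, Lipschitz, positively homogeneous, and compatible with orthogonal similarity and direct sums. We prove that nonsingularity on all strongly convex quadratic problems over the semidefinite cone is equivalent to the single inequality $\langle\Delta\Phi,\Delta X+\Delta Y\rangle\ge\langle\Delta X,\Delta Y\rangle$. Under a tangency condition met by the standard functions, the inequality is equivalent to the full property. Its scalar version is necessary for a normalized homogeneous NCP function to have a matrix extension with this property, already in order three. It is sufficient in all orders after an arbitrarily small admixture of the minimum function. In particular, $a+b-\|(a,b)\|_p$ has such an extension if and only if $p\ge2$. The construction also extends every nonexpansive map between Euclidean spaces to noncommuting symmetric matrices, nonexpansively in the Frobenius norm and compatibly with direct sums.

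**Key words.** nonlinear semidefinite programming, complementarity function, Clarke's Jacobian, strong regularity, Kirszbraun's theorem

**AMS subject classifications.** 90C22, 90C31, 90C33, 49J52, 47A60

## 1. Introduction.

Write $\mathbb S^n$ for the space of real symmetric matrices of order $n$. We are concerned with the nonlinear semidefinite program (NLSDP)

$$\min_{x\in\mathbb X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\succeq0,\tag{1}$$

in which $\mathbb X$ is a Euclidean space and $f$, $h$, $g$ are $C^2$ maps into $\mathbb R$, $\mathbb R^m$, $\mathbb S^n$. A pair $(X,Y)$ is *complementary* if $X,Y\succeq0$ and $\langle X,Y\rangle=0$. A map $\Phi:\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ whose zeros are the complementary pairs is a semidefinite cone (SDC) complementarity function. For $n=1$ it is called an NCP function. With $l(x,\mu,Y):=f(x)+\langle\mu,h(x)\rangle-\langle Y,g(x)\rangle$, each such $\Phi$ turns the Karush–Kuhn–Tucker (KKT) conditions into the system

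$$E_\Phi(x,\mu,X,Y):=\big(\nabla_xl(x,\mu,Y),\ h(x),\ g(x)-X,\ \Phi(X,Y)\big)=0.\tag{2}$$

The standard choices are the natural residual (NR) and the Fischer–Burmeister (FB) function [22, 23],

$$\Phi_{\rm NR}(X,Y)=\tfrac12\big(X+Y-|X-Y|\big),\qquad \Phi_{\rm FB}(X,Y)=X+Y-\sqrt{X^2+Y^2}.$$

Call a locally Lipschitz $\Phi$ *regular* if the following holds for every problem (1) and every KKT point at a local minimizer satisfying Robinson's constraint qualification (CQ): all elements of Clarke's Jacobian $\partial E_\Phi$ are nonsingular if and only if the KKT point is strongly regular [20].

Sun [21] showed that $\Phi_{\rm NR}$ is regular, and Chan and Sun [7] refined this for linear problems. Bi, Pan, and Chen [4] showed that $\Phi_{\rm FB}$ is regular, carrying a polyhedral result of [11] over to (1). Both proofs rest on explicit derivative formulas for the function at hand. More recent work weakens the assumptions on the problem [2, 12].

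In the scalar setting many other NCP functions are in use, for instance the Kanzow–Kleinmichel family [14] and the generalized FB functions

$$\phi_p(a,b):=a+b-(|a|^p+|b|^p)^{1/p},\qquad 1<p<\infty;$$

see [8], and [17] for second order cones. Substituting matrices into a scalar formula need not work. If $X$ and $Y$ are the orthogonal projectors onto two lines in $\mathbb R^2$ at a small angle $\theta$, then $(|X|^p+|Y|^p)^{1/p}$ has the eigenvalue $(1-\cos\theta)^{1/p}$. So for $p>2$ the literal matrix version of $\phi_p$ is not even locally Lipschitz. Two questions arise. What makes an SDC complementarity function regular? And which NCP functions have a regular matrix extension, by any construction at all?

We address both questions for positively homogeneous Lipschitz functions. The answers are expressed by the inequality

$$\langle\Delta\Phi,\ \Delta X+\Delta Y\rangle\ \ge\ \langle\Delta X,\Delta Y\rangle,\tag{3}$$

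where $\Delta$ denotes the difference of values at two arbitrary points. Suppose that $\Phi$ is defined in all orders and respects orthogonal similarity and direct sums. Theorem 4.1 shows that, after a normalization, (3) is necessary and sufficient for nonsingularity on strongly convex quadratic problems over the cone. If $\Phi$ also satisfies the tangency condition (12), as $\Phi_{\rm NR}$ and $\Phi_{\rm FB}$ do, then (3) is necessary and sufficient for regularity.

For an NCP function $\phi$, inequality (3) says that

$$(u+v-1)^2\le4uv\qquad\text{whenever }(u,v)=\nabla\phi(a,b).\tag{4}$$

In other words, $\sqrt u$, $\sqrt v$, and $1$ are the sides of a possibly degenerate triangle. No such restriction appears for strongly convex problems over the nonnegative orthant. Theorem 5.2 shows that (4) is forced by matrices of order three, and that higher orders add no obstruction except possibly in borderline cases: under (4), the function $\lambda\phi+(1-\lambda)\min$ has a regular extension to all orders for each $\lambda\in(0,1)$. Under a strict form of (4), $\phi$ itself has one (Theorem 5.1). It follows that $\phi_p$ has a regular extension exactly when $p\ge2$. Thus the theorem of [4] lies at the threshold of this family.

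The extensions come from an interpolation lemma of independent interest. A nonexpansive map on $\mathbb R^d$ acts nonexpansively, in the Frobenius norm, on *commuting* tuples of symmetric matrices; see [16]. For noncommuting tuples, the calculus based on multiple operator integrals gives Lipschitz estimates for pairs under Besov smoothness [1], and the corresponding estimates fail for triples [18]. Theorem 3.1 gives an extension with Lipschitz constant one for any number of noncommuting variables and without smoothness. Unlike that calculus, it is not claimed to depend linearly on the function. It is a noncommutative form of the theorems of Kirszbraun [15] and Valentine [24]. The idea of inserting one interpolation point at a time while preserving lengths goes back, in the Euclidean setting, to Brehm [6].

We use the Frobenius inner product for matrices and for tuples of matrices. We put $A\circ B:=(AB+BA)/2$ and $[A,B]:=AB-BA$. An element of $\partial\Phi(X,Y)$ is written $J=(\mathcal U,\mathcal V)$, with $J(G,H)=\mathcal UG+\mathcal VH$. "Homogeneous" means positively homogeneous of degree one.

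## 2. Preliminary results.

A map between tuples of matrices of order $n$ is *equivariant* if it commutes with simultaneous orthogonal similarity. A map $F$ defined in all orders is *dimension-free* if it is equivariant and $F(A\oplus A')=F(A)\oplus F(A')$. An *extension* of $\phi:\mathbb R^2\to\mathbb R$ to order $n$ is an equivariant map that acts on pairs of diagonal matrices by applying $\phi$ to corresponding diagonal entries.

Let $\Phi$ be locally Lipschitz. If (3) holds, then differentiation, passage to limits, and convex combination give

$$\langle J(G,H),G+H\rangle\ge\langle G,H\rangle\qquad\forall\,G,H\in\mathbb S^n\tag{5}$$

for every $J\in\partial\Phi(X,Y)$ and every $(X,Y)$. If $\Phi$ is homogeneous, then $\partial\Phi(X,Y)\subseteq\partial\Phi(0,0)$. In that case the mean value theorem [9, Proposition 2.6.5] shows that (3) is equivalent to the validity of (5) on $\partial\Phi(0,0)$. For $n=1$, inequality (5) reads $ug^2+vh^2+(u+v-1)gh\ge0$ for all real $g,h$, which is (4).

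The first lemma is a case of the chain rule for Clarke's Jacobian; see [13]. A proof is included in the appendix.

**Lemma 2.1.** *Let $\Psi$ be a locally Lipschitz map between Euclidean spaces, let $D$ be a subspace of its domain, and let $z\in D$. Every element of $\partial(\Psi|_D)(z)$ is the restriction to $D$ of an element of $\partial\Psi(z)$.*

Given a partition of the indices into blocks, call $J$ *blockwise* if each block of $J(G,H)$ depends only on the corresponding blocks of $G$ and $H$.

**Lemma 2.2.** *Let $\Phi:\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ be locally Lipschitz and equivariant.*

(a) *If $\Phi(X,Y)=0$ and $J\in\partial\Phi(X,Y)$, then $J([\Omega,X],[\Omega,Y])=0$ for every skew-symmetric $\Omega$.*

(b) *Suppose that, for some partition, $\Phi(z_1\oplus\dots\oplus z_r)=\Phi^1(z_1)\oplus\dots\oplus\Phi^r(z_r)$ on all block diagonal pairs. Given such a pair $z$ and elements $J_i\in\partial\Phi^i(z_i)$, there is a blockwise $J\in\partial\Phi(z)$ that acts as $J_i$ on the $i$th diagonal block.*

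*Proof.* (a) At a point of differentiability, differentiating the equivariance relation along $e^{t\Omega}$ gives $\Phi'(X,Y)([\Omega,X],[\Omega,Y])=[\Omega,\Phi(X,Y)]$. Now take limits and convex combinations.

(b) On block diagonal pairs the variables separate, so $J_1\oplus\dots\oplus J_r$ belongs to Clarke's Jacobian of the restriction. By Lemma 2.1 it extends to an element of $\partial\Phi(z)$. Average this element over similarities by the matrices $\epsilon_1I\oplus\dots\oplus\epsilon_rI$ with $\epsilon_i=\pm1$. These fix every block diagonal matrix, so the average $J$ lies in $\partial\Phi(z)$ and has the same restriction. Moreover, $J$ commutes with these similarities. They act on the $(i,j)$ block by the character $\epsilon_i\epsilon_j$, and these characters are nontrivial and distinct for $i<j$. Hence $J$ is blockwise. ∎

## 3. A nonexpansive functional calculus.

For $A=(A_1,\dots,A_d)\in(\mathbb S^n)^d$, $x\in\mathbb R^d$, and $G\in\mathbb S^n$, write

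$$x\cdot A:=\sum_ix_iA_i,\qquad xG:=(x_1G,\dots,x_dG).$$

A map $F=(F_1,\dots,F_k)$ on $d$-tuples of all orders is called *admissible* if it is dimension-free, homogeneous, and nonexpansive, and satisfies

$$\sum_{j=1}^kF_j(A)^2=\sum_{i=1}^dA_i^2,\qquad F_k(A)\succeq0.\tag{6}$$

Our starting point is the integrated form of [4, Proposition 2.2]. As there, the proof uses Lieb's concavity theorem.

**Lemma 3.1.** *The map $C(A):=(\sum_iA_i^2)^{1/2}$ is nonexpansive. Consequently $(0,\dots,0,C)$ and $(C,0)$ are admissible.*

*Proof.* The function $(P,Q)\mapsto\operatorname{tr}(P^{1/2}Q^{1/2})$ on pairs of positive semidefinite matrices is jointly concave [3, Theorem IX.6.1] and homogeneous, hence superadditive. Therefore

$$\langle C(A),C(A')\rangle\ge\sum_i\langle|A_i|,|A_i'|\rangle\ge\langle A,A'\rangle.$$

Since $\|C(A)\|=\|A\|$, the claim follows. ∎

The next lemma prescribes one more scalar value of an admissible map. The modification is defined by a semidefinite complementarity problem.

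**Lemma 3.2.** *Let $F$ be admissible, and let $x\in\mathbb R^d$ and $y\in\mathbb R^k$ be unit vectors with $y_k>0$. There is an admissible $F^+$ such that, in order one,*

$$F^+(x)=y,\qquad F^+(x')=F(x')\ \text{ whenever }\ \langle y,F(x')\rangle\ge\langle x,x'\rangle.$$

*If $F$ is semialgebraic in each order, so is $F^+$.*

*Proof.* Put $B(A):=y\cdot F(A)-x\cdot A$. Given $A$, consider the problem of finding $G\in\mathbb S^n$ with

$$G\succeq0,\qquad B(A-xG)\succeq0,\qquad\langle G,B(A-xG)\rangle=0.\tag{7}$$

We first show that (7) has a solution. Let $G\succeq0$ with $\|G\|=1$. By (6), both $F(-xG)$ and $yG$ have norm one. They are not opposite, because $F_k(-xG)\succeq0$ and $y_k>0$. By compactness there is $c>0$ such that $\langle yG,F(-xG)\rangle\ge c-1$ for all such $G$. Homogeneity and nonexpansiveness then give

$$\langle G,B(A-xG)\rangle\ge c\|G\|^2-2\|A\|\,\|G\|\qquad\forall\,G\succeq0.$$

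Take $\rho>2\|A\|/c$. By Brouwer's theorem, the variational inequality for the continuous map $G\mapsto B(A-xG)$ on $\{G\succeq0:\|G\|\le\rho\}$ has a solution $G$. Testing it with $0$ gives $\langle G,B(A-xG)\rangle\le0$. Hence $\|G\|<\rho$, and $G$ solves (7).

For a solution $G$ define

$$F^+(A):=F(A-xG)+yG.$$

Take two tuples $A,A'$ with solutions $G,G'$. Write $\widetilde A=A-xG$ and $\widetilde A'=A'-xG'$, and let $B,B'$ be the values of $B(\cdot)$ at these points. Since $x$ and $y$ are unit vectors, the terms $\|\Delta G\|^2$ cancel when the squares are expanded, and

$$\|\Delta F^+\|^2-\|\Delta A\|^2=\|F(\widetilde A)-F(\widetilde A')\|^2-\|\widetilde A-\widetilde A'\|^2+2\langle G-G',B-B'\rangle.$$

By (7), the last inner product equals $-\langle G,B'\rangle-\langle G',B\rangle\le0$. So the right-hand side is nonpositive. This shows both that $F^+(A)$ does not depend on the choice of $G$ and that $F^+$ is nonexpansive.

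The same expansion at the matrix level gives

$$\sum_jF_j^+(A)^2-\sum_iA_i^2=\sum_jF_j(\widetilde A)^2-\sum_i\widetilde A_i^2+GB+BG=0,$$

since (7) implies $GB=0$. Also $F_k^+(A)\succeq0$. Solutions of (7) can be scaled, conjugated, and added as direct sums, so $F^+$ is homogeneous and dimension-free. Thus $F^+$ is admissible.

In order one, $G=1$ solves (7) for $A=x$, and $G=0$ solves it for $A=x'$ whenever $B(x')\ge0$. This gives the stated values. The last assertion follows from the Tarski–Seidenberg theorem. ∎

We will apply the lemma repeatedly. Let $(x^j,y^j)$, $1\le j\le N$, be pairs of unit vectors with

$$y^j_k>0,\qquad\langle y^i,y^j\rangle\ge\langle x^i,x^j\rangle\quad\forall\,i,j.\tag{8}$$

Then $N$ applications produce an admissible map that sends each $x^j$ to $y^j$. It retains every scalar value $y'=F(x')$ of the initial map for which $\langle y^j,y'\rangle\ge\langle x^j,x'\rangle$ for all $j$.

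We will also take limits. Consider a sequence of dimension-free nonexpansive maps that is bounded at one scalar point. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly in every order. The limit is dimension-free and nonexpansive, and it is admissible if all the terms are.

**Theorem 3.1.** *For every nonexpansive $\psi:\mathbb R^d\to\mathbb R^k$ there is a dimension-free map $F$ from $d$-tuples to $k$-tuples of symmetric matrices that equals $\psi$ in order one and satisfies*

$$\|F(A)-F(A')\|\le\|A-A'\|\qquad\forall\,A,A'\in(\mathbb S^n)^d,\ n\ge1.$$

*On commuting tuples, $F$ is the joint spectral calculus of $\psi$.*

*Proof.* Let $w^1,w^2,\dots$ be distinct and dense in $\mathbb R^d$. Fix $N$, put $\lambda=1-1/N$, and for large $T$ set

$$x^j=(w^j,T),\qquad y^j=\Big(\lambda\psi(w^j),\ \sqrt{T^2+\|w^j\|^2-\lambda^2\|\psi(w^j)\|^2}\Big),\qquad j\le N.$$

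Then $\|y^j\|=\|x^j\|$. The last coordinate of $y^j$ is $T+O(1/T)$, and $\lambda<1$. So for large $T$ we have $\|y^i-y^j\|\le\|x^i-x^j\|$ for all $i,j\le N$, and the normalized vectors satisfy (8).

Starting from $(0,\dots,0,C)$, we obtain an admissible map sending each $x^j$ to $y^j$. Its first $k$ components, evaluated at $(A,TI)$, form a dimension-free nonexpansive map that sends $w^j$ to $\lambda\psi(w^j)$ for $j\le N$. A subsequential limit as $N\to\infty$ is the required $F$. The last statement follows by simultaneous diagonalization. ∎

## 4. Nonsingularity conditions.

Let $\mathcal L$ be a self-adjoint positive definite operator on $\mathbb S^n$. The problem

$$\min\ \tfrac12\langle x,\mathcal Lx\rangle\quad\text{s.t.}\quad x\succeq0\tag{9}$$

has the origin as a strongly regular KKT point. The element of $\partial E_\Phi(0)$ given by $(\mathcal U,\mathcal V)\in\partial\Phi(0,0)$ is nonsingular exactly when $\mathcal U+\mathcal V\mathcal L$ is. We say that $\Phi$ *passes the quadratic test* in order $n$ if all these operators are nonsingular, for all such $\mathcal L$. Every regular function passes the test.

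**Lemma 4.1.** *Suppose that $\Phi$ passes the quadratic test. Let $(\mathcal U,\mathcal V)\in\partial\Phi(0,0)$ and $\xi\in\mathbb S^n$, and put $G=\mathcal V^*\xi$ and $H=\mathcal U^*\xi$. Then $\langle G,H\rangle\ge0$. If equality holds, then*

$$\langle J(G,H),\xi\rangle\ge0\qquad\forall\,J\in\partial\Phi(0,0).$$

*Proof.* If $\langle G,H\rangle<0$, then the operator

$$\mathcal L=\mathcal I-\frac{G\otimes G}{\|G\|^2}-\frac{H\otimes H}{\langle G,H\rangle}$$

is self-adjoint and positive definite, and $\mathcal LG=-H$. Thus $(\mathcal U+\mathcal V\mathcal L)^*\xi=0$ with $\xi\ne0$, a contradiction.

So $(\mathcal U',\mathcal V')\mapsto\langle\mathcal V'^*\xi,\mathcal U'^*\xi\rangle$ is nonnegative on the convex set $\partial\Phi(0,0)$. If it vanishes at $(\mathcal U,\mathcal V)$, its derivative in the direction $J-(\mathcal U,\mathcal V)$ is nonnegative. That derivative is $\langle J(G,H),\xi\rangle$. ∎

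Call a homogeneous Lipschitz NCP function $\phi$, and any extension of it, *normalized* if

$$(0,1)\in\partial\phi(1,0),\qquad(1,0)\in\partial\phi(0,1).$$

*Remark 4.1.* Normalization costs no generality. By Euler's identity, $\partial\phi(1,0)$ and $\partial\phi(0,1)$ contain elements of the form $(0,v_0)$ and $(u_0,0)$, respectively. Suppose that a locally Lipschitz extension $\Phi$ passes the test. Lemma 2.2(b) gives entrywise elements of $\partial\Phi(0,0)$ acting on the $(1,1)$ entry by either pair. Taking $\mathcal L=\mathcal I$ shows that $u_0,v_0\ne0$. Lemma 4.1, applied to their average with $\xi=e_1e_1^T$, then shows that $u_0v_0>0$. Hence, for one choice of sign, $\pm\Phi(X/|u_0|,Y/|v_0|)$ is normalized. It still passes the test.

We now prove the necessity of (5). The argument recovers the inequality in order $k$ from the test in order $2k+1$.

**Proposition 4.1.** *Let $\phi$ be a normalized homogeneous Lipschitz NCP function. Let $\Phi$ be a locally Lipschitz extension of $\phi$ to order $n\ge2k+1$ that passes the quadratic test. Suppose that, for some map $\Psi$,*

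$$\Phi(\operatorname{Diag}a\oplus X,\operatorname{Diag}b\oplus Y)=\operatorname{Diag}\big(\phi(a_i,b_i)\big)\oplus\Psi(X,Y)$$

*for all $a,b\in\mathbb R^{n-k}$ and $X,Y\in\mathbb S^k$. Then every $J_*\in\partial\Psi(0,0)$ satisfies (5). For $k=1$ the displayed assumption holds automatically, with $\Psi=\phi$.*

*Proof.* Put $\mathcal J:=\partial\Phi(0,0)$. This set is invariant under orthogonal similarity. Call $(G,H)$ a *test pair* if $\langle J(G,H),G+H\rangle\ge0$ for all $J\in\mathcal J$.

*Step 1: Every pair with $GH=0$ is a test pair.* By invariance we may assume that $G$ and $H$ are diagonal. Lemma 2.2(b) gives an entrywise $(\mathcal U,\mathcal V)\in\mathcal J$ that acts on the $(i,i)$ entry by $(0,1)$ if $G_{ii}\neq0$ and by $(1,0)$ otherwise. For $\xi=G+H$ we have $\mathcal V^*\xi=G$ and $\mathcal U^*\xi=H$. Lemma 4.1 applies.

*Step 2: Construction of two elements of $\mathcal J$.* Partition the indices into singletons $0,1,\dots,r$ and a last block, denoted $*$, of size $k$. For $s>0$ consider the pair

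$$X=\operatorname{Diag}(s,0,\dots,0)\oplus0,\qquad Y=\operatorname{Diag}(0,s^2,2s^2,\dots,rs^2)\oplus0,$$

at which $\Phi$ vanishes. Lemma 2.2(b) gives a blockwise element of $\partial\Phi(X,Y)$ that acts by $(0,1)$ on the entry $(0,0)$, by $(1,0)$ on the entries $(i,i)$ with $i\ge1$, and by $J_*$ on the last block.

Write its action on an off-diagonal entry as $u_{ij}G_{ij}+v_{ij}H_{ij}$. Write its action on the column segment $(*,i)$ as $U_iG_{*i}+V_iH_{*i}$, with $k\times k$ matrices $U_i,V_i$. Lemma 2.2(a) yields

$$v_{ij}=0,\qquad V_i=0,\qquad u_{0i}=i\,s\,v_{0i}\qquad(i,j\ge1,\ i\ne j).$$

Let $J\in\mathcal J$ be a cluster point as $s\downarrow0$, and keep the notation for its coefficients. Then $v_{ij}=0$, $V_i=0$, and $u_{0i}=0$. The same construction with singletons only, and no last block, gives an element $J^\circ\in\mathcal J$.

*Step 3: The remaining scalar coefficients $u_{ij}$ and $v_{0i}$ equal one.* This step applies to both $J$ and $J^\circ$. For distinct singletons $i,j$ and $\theta>0$, the vectors $p=-\theta e_i+e_j$ and $q=\theta^{-1}e_i+e_j$ are orthogonal.

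Let $i,j\ge1$ and $\sigma,\tau\in\mathbb R$. Apply Step 1 to $(\sigma pp^T,\tau qq^T)$ and let $\theta\downarrow0$. The entries $(i,i)$, $(i,j)$ and $(j,i)$, and $(j,j)$ contribute in turn to give

$$\sigma\tau-2u_{ij}\sigma\tau+\sigma(\sigma+\tau)\ge0.$$

Since $\sigma,\tau$ are arbitrary, $u_{ij}=1$. For $i=0$ and $j\ge1$, the pair $(\sigma qq^T,\tau pp^T)$ gives the same inequality with $v_{0j}$ in place of $u_{ij}$. Hence $v_{0j}=1$.

It follows that $J^\circ(G,H)=\Pi G\Pi+H-\Pi H\Pi$, where $\Pi=I-e_0e_0^T$. By invariance, the same formula defines an element of $\mathcal J$ when $\Pi$ is the orthogonal projector onto $e^\perp$, for any $e\ne0$. Lemma 4.1 with $\xi=G+H$ now shows that

$$\Pi G\Pi=0\ \text{ and }\ He=0\quad\Longrightarrow\quad(G,H)\text{ is a test pair.}\tag{10}$$

*Step 4: $U_i=I$ for $i\ge1$.* Let $\omega,\eta$ be vectors supported in the last block, and let $t\in\mathbb R$. Set

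$$e=e_0+t\omega,\qquad e'=\eta-t\langle\eta,\omega\rangle e_0,\qquad G=ee_i^T+e_ie^T,\qquad H=e'e_i^T+e_ie'^T.$$

Both $e'$ and $e_i$ are orthogonal to $e$, so (10) applies. Up to symmetry, $J(G,H)$ has only two nonzero parts: the entry $(0,i)$, equal to $-t\langle\eta,\omega\rangle$, and the segment $(*,i)$, equal to $tU_i\omega$. The corresponding parts of $G+H$ are $1-t\langle\eta,\omega\rangle$ and $\eta+t\omega$. Therefore

$$0\le\langle J(G,H),G+H\rangle=2t\langle U_i\omega-\omega,\eta\rangle+O(t^2).$$

Since $t$ may have either sign and $\omega,\eta$ are arbitrary, $U_i=I$.

*Step 5: Conclusion.* Note that $r=n-k-1\ge k$. Given $G_*,H_*\in\mathbb S^k$, define $G$ and $H$ on the indices $1,\dots,k$ and the last block by

$$G=\begin{bmatrix}\theta^2G_*&-\theta G_*\\-\theta G_*&G_*\end{bmatrix},\qquad H=\begin{bmatrix}\theta^{-2}H_*&\theta^{-1}H_*\\\theta^{-1}H_*&H_*\end{bmatrix},$$

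and by zero elsewhere. Then $GH=0$. By Steps 2–4, $J(G,H)$ is obtained from $G$ by replacing its last diagonal block with $J_*(G_*,H_*)$. Applying Step 1 and letting $\theta\downarrow0$, we get

$$\langle G_*,H_*\rangle-2\langle G_*,H_*\rangle+\langle J_*(G_*,H_*),G_*+H_*\rangle\ge0,$$

which is (5). ∎

We turn to sufficiency. A KKT point $(\bar x,\bar\mu,\overline Y)$ of (1) is *strongly regular* if the perturbed conditions

$$\nabla_xl(x,\mu,Y)=a,\qquad h(x)=b,\qquad(g(x)-B,\,Y)\text{ is complementary}\tag{11}$$

have, for small $(a,b,B)$, a locally unique solution depending Lipschitz continuously on $(a,b,B)$. This is equivalent to Robinson's definition by linearization [10, Chapters 2 and 3].

Put $\overline X=g(\bar x)$. We take all blocks in a common eigenbasis of $\overline X$ and $\overline Y$. Let $\alpha$ and $\gamma$ index their respective positive eigenvalues, collected in diagonal matrices $D_\alpha$ and $D_\gamma$, and let $\beta$ contain the remaining indices. By [21, Theorem 4.1], at a local minimizer satisfying Robinson's CQ, strong regularity is equivalent to the following two conditions, in which derivatives are taken at the KKT point.

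(i) *Strong second order sufficient condition.* If $d\ne0$, $h'd=0$, and $G=g'd$ satisfies $G_{\beta\gamma}=0$ and $G_{\gamma\gamma}=0$, then $\langle d,\nabla^2_{xx}l\,d\rangle+2\langle\overline Y,G\overline X^\dagger G\rangle>0$.

(ii) *Constraint nondegeneracy.* If $h'^*\nu=g'^*H$ and $\overline XH=0$, then $\nu=0$ and $H=0$.

We say that $\Phi$ satisfies the *tangency condition* if, at every complementary pair $(X,Y)$,

$$(X+Y)\circ J(G,H)=Y\circ G+X\circ H\qquad\forall\,J\in\partial\Phi(X,Y),\ G,H\in\mathbb S^n.\tag{12}$$

This fixes $J(G,H)$ outside the degenerate block $\beta\beta$, and it places no restriction on that block. It holds for $\Phi_{\rm NR}$ by [21] and for $\Phi_{\rm FB}$ by [4, Proposition 3.2].

**Proposition 4.2.** *A locally Lipschitz equivariant SDC complementarity function that satisfies (3) and (12) is regular.*

*Proof.* Suppose first that all elements of $\partial E_\Phi$ at the KKT point are nonsingular. By Clarke's inverse function theorem [9, Theorem 7.1.1], $E_\Phi$ has a Lipschitz local inverse. Since (11) says that $E_\Phi(x,\mu,g(x)-B,Y)=(a,b,B,0)$, the KKT point is strongly regular.

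Conversely, assume (i) and (ii). Let $(d,\nu,G,H)$ lie in the kernel of an element of $\partial E_\Phi$. For some $J\in\partial\Phi(\overline X,\overline Y)$ we then have

$$\nabla_{xx}^2l\,d+h'^*\nu=g'^*H,\qquad h'd=0,\qquad G=g'd,\qquad J(G,H)=0.\tag{13}$$

By (12), $\overline Y\circ G+\overline X\circ H=0$. In blocks,

$$H_{\alpha\alpha}=0,\quad H_{\alpha\beta}=0,\quad G_{\beta\gamma}=0,\quad G_{\gamma\gamma}=0,\quad D_\alpha H_{\alpha\gamma}+G_{\alpha\gamma}D_\gamma=0.\tag{14}$$

Let $\Omega$ be skew-symmetric, with zero diagonal blocks and

$$\Omega_{\alpha\beta}=-D_\alpha^{-1}G_{\alpha\beta},\qquad\Omega_{\alpha\gamma}=-D_\alpha^{-1}G_{\alpha\gamma},\qquad\Omega_{\beta\gamma}=H_{\beta\gamma}D_\gamma^{-1}.$$

By (14), subtracting $([\Omega,\overline X],[\Omega,\overline Y])$ from $(G,H)$ leaves exactly the diagonal blocks. The resulting pair lies in the kernel of $J$ by Lemma 2.2(a), and its inner product is $\langle G_{\beta\beta},H_{\beta\beta}\rangle$. Thus (5) gives $\langle G_{\beta\beta},H_{\beta\beta}\rangle\le0$.

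The rest follows the pattern of [21, Proposition 3.2] and [4, Proposition 4.3]. By (13) and (14),

$$\langle d,\nabla^2_{xx}l\,d\rangle=\langle G,H\rangle=\langle G_{\beta\beta},H_{\beta\beta}\rangle-2\langle\overline Y,G\overline X^\dagger G\rangle.$$

Condition (i) forces $d=0$, and hence $G=0$. Now (14) gives $\overline XH=0$, and (ii) gives $\nu=0$ and $H=0$. ∎

**Theorem 4.1.** *Let $\Phi$ be a normalized, homogeneous, dimension-free SDC complementarity function that is Lipschitz in each order. The following statements are equivalent:*

(a) *$\Phi$ passes the quadratic test in every order.*

(b) *Inequality (3) holds in every order.*

(c) *In every order, $\mathcal U+\mathcal V\mathcal L$ is nonsingular for every $(X,Y)$, every $(\mathcal U,\mathcal V)\in\partial\Phi(X,Y)$, and every positive definite operator $\mathcal L$, self-adjoint or not.*

*They are all implied by*

(d) *$\Phi$ is regular in every order.*

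*If $\Phi$ satisfies (12), then all four statements are equivalent.*

*Proof.* Proposition 4.1 with $n=2k+1$ shows that (a) implies (5) on $\partial\Phi(0,0)$ in each order $k$. By homogeneity, (b) follows. Under (b), the equation $\mathcal UG+\mathcal V\mathcal LG=0$ and (5) give $\langle G,\mathcal LG\rangle\le0$, so $G=0$. This proves (c). Each of (c) and (d) implies (a). The last assertion is Proposition 4.2. ∎

## 5. Extensions of NCP functions.

We now combine sections 3 and 4. Nonexpansiveness of an admissible map will supply (3), and the matrix identity (6) will supply (12).

**Proposition 5.1.** *Let $0<\varepsilon<1$, and let $F=(F_1,F_2)$ be an admissible map of two variables. Define*

$$\Phi(X,Y):=\frac{X+Y-F_1(A)}{2\varepsilon},\qquad A:=\big(\sqrt\varepsilon\,(X-Y),\ \sqrt{1-\varepsilon}\,(X+Y)\big).\tag{15}$$

*Suppose that $\Phi$ vanishes at complementary pairs of order one. Then $\Phi$ is a homogeneous, dimension-free, regular SDC complementarity function. In every order it has Lipschitz constant at most $\sqrt2/\varepsilon$ and satisfies*

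$$\tfrac12\|\Phi_{\rm NR}(X,Y)\|\le\|\Phi(X,Y)\|\le\tfrac2\varepsilon\|\Phi_{\rm NR}(X,Y)\|.\tag{16}$$

*Proof.* Homogeneity, dimension-freeness, and the Lipschitz bound are immediate from (15). Direct expansion gives

$$A_1^2+A_2^2-F_1^2=4\varepsilon\big[\Phi\circ(X+Y)-X\circ Y-\varepsilon\Phi^2\big].\tag{17}$$

Since (15) is linear in $(X,Y,F_1)$, the same identity holds for differences. Taking traces and using $\|\Delta F_1\|\le\|\Delta A\|$, we obtain

$$\langle\Delta\Phi,\Delta X+\Delta Y\rangle\ge\langle\Delta X,\Delta Y\rangle+\varepsilon\|\Delta\Phi\|^2.\tag{18}$$

In particular, (3) holds.

Complementary matrices are simultaneously diagonalizable, so $\Phi$ vanishes at all complementary pairs. With $W=\Phi_{\rm NR}(X,Y)$, the pair $(X-W,Y-W)$ is complementary. Comparing it with $(X,Y)$ in (18) gives

$$2\langle\Phi,W\rangle\ge\|W\|^2+\varepsilon\|\Phi\|^2.$$

This proves (16), and shows that $\Phi$ has no other zeros.

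By (6) and (17),

$$\Phi\circ(X+Y)-X\circ Y=\varepsilon\Phi^2+\frac1{4\varepsilon}F_2(A)^2.\tag{19}$$

At a complementary pair $z$, both $\Phi$ and $F_2(A)$ vanish. Hence the right-hand side of (19) has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$ about $z$. At each point of this ball where $\Phi$ is differentiable, we therefore have

$$\Phi'(G,H)\circ(X+Y)+\Phi\circ(G+H)-G\circ Y-X\circ H=O(\rho)\|(G,H)\|.$$

Letting $\rho\downarrow0$ and taking convex combinations gives (12). Regularity follows from Proposition 4.2. ∎

*Remark 5.1.* The choice $F=(C,0)$ gives

$$\Phi(X,Y)=\frac1{2\varepsilon}\Big(X+Y-\sqrt{\varepsilon(X-Y)^2+(1-\varepsilon)(X+Y)^2}\Big).$$

Up to a positive factor, these are the matrix versions of the Kanzow–Kleinmichel functions. They are therefore all regular. The case $\varepsilon=1/2$ is $\Phi_{\rm FB}$, which recovers [4, Theorem 4.1].

**Theorem 5.1.** *Let $\phi$ be a homogeneous NCP function such that, for some $\varepsilon_0\in(0,1]$,*

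$$\Delta\phi\,(\Delta a+\Delta b)\ge\Delta a\,\Delta b+\varepsilon_0(\Delta\phi)^2.\tag{20}$$

*For each $\varepsilon\in(0,\varepsilon_0)$, $\phi$ has an extension $\Phi$ to all orders with all the properties stated in Proposition 5.1. In particular, $\Phi$ is regular. If agreement with $\phi$ is required only on finitely many given rays of $\mathbb R^2$, then $\Phi$ can be chosen semialgebraic in each order.*

*Proof.* Use the coordinates $x=(\sqrt\varepsilon(a-b),\sqrt{1-\varepsilon}(a+b))$ on $\mathbb R^2$, and set $\psi(x):=a+b-2\varepsilon\phi(a,b)$. By (17) and (20),

$$\|\Delta x\|^2-(\Delta\psi)^2\ge4\varepsilon(\varepsilon_0-\varepsilon)(\Delta\phi)^2.$$

So $\psi$ is homogeneous and nonexpansive. Define

$$r(x):=\sqrt{\|x\|^2-\psi(x)^2},\qquad y(x):=(\psi(x),r(x)).$$

Then $\|y(x)\|=\|x\|$. The preceding inequality, with one point at the origin, shows that $r(x)>0$ unless $(a,b)$ is complementary. On the two complementary rays we have $y(x)=(\|x\|,0)$, which is the value of $(C,0)$.

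Nonexpansiveness of $\psi$ at the points $tx$ and $x'/t$ gives

$$t^2r(x)^2+t^{-2}r(x')^2\ge2\big(\langle x,x'\rangle-\psi(x)\psi(x')\big)\qquad\forall\,t>0.$$

Taking the infimum over $t$, we get $\langle y(x),y(x')\rangle\ge\langle x,x'\rangle$ for all $x,x'$.

Thus any finitely many unit vectors $x^j$ off the complementary rays satisfy (8) with $y^j=y(x^j)$. Start from $(C,0)$ and apply Lemma 3.2 to these data. The result is a semialgebraic admissible map that agrees with $y$ on the rays through the $x^j$ and on the two complementary rays. Proposition 5.1 gives the last assertion.

Now let the $x^j$ run through a dense sequence and pass to a subsequential limit. The limit is admissible and equals $y$ in order one. For this limit, (15) extends $\phi$, and Proposition 5.1 applies. ∎

*Remark 5.2.* Lipschitz semialgebraic maps are semismooth [5]. So, for each semialgebraic function in Theorem 5.1, the semismooth Newton method [19] for (2) converges locally superlinearly to a strongly regular KKT point at a local minimizer. Strict complementarity is not needed.

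**Theorem 5.2.** *Let $\phi$ be a normalized homogeneous Lipschitz NCP function, and put $\phi^\lambda:=\lambda\phi+(1-\lambda)\min$.*

(a) *If $\phi$ has a locally Lipschitz extension to some order $n\ge3$ that passes the quadratic test, then (4) holds.*

(b) *Condition (4) holds if and only if, for every $\lambda\in(0,1)$, $\phi^\lambda$ is an NCP function with a dimension-free extension that is regular in all orders.*

*Proof.* Part (a) is Proposition 4.1 with $k=1$. For the "if" part of (b), note that $\phi^\lambda$ is normalized. By (a) it satisfies (3), and we let $\lambda\uparrow1$.

Now assume (4). Fix two points and write $\sigma=\Delta a$, $\tau=\Delta b$. Put

$$q:=\Delta\phi\,(\sigma+\tau)-\sigma\tau,\qquad q_0:=\Delta\!\min\cdot(\sigma+\tau)-\sigma\tau.$$

By the mean value theorem, $\Delta\phi=u\sigma+v\tau$ for some $(u,v)\in\partial\phi(0,0)$. The set defined by (4) is closed and convex, so this pair satisfies (4). Also $0\le u,v\le L$, where $L$ is a Lipschitz constant of $\phi$. Similarly, $\Delta\!\min=\theta\sigma+(1-\theta)\tau$ for some $\theta\in[0,1]$. Hence

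$$q\ge\big(\sqrt u\,|\sigma|-\sqrt v\,|\tau|\big)^2,\qquad q_0=\theta\sigma^2+(1-\theta)\tau^2\ge\max\big\{(\Delta\!\min)^2,\ \min\{\sigma^2,\tau^2\}\big\}.$$

So the smaller of $\sqrt u\,|\sigma|$ and $\sqrt v\,|\tau|$ is at most $\sqrt{Lq_0}$, and the larger exceeds it by at most $\sqrt q$. It follows that

$$|\Delta\phi|\le\sqrt{Lq}+2L\sqrt{q_0}.$$

Consequently, for each $\lambda\in(0,1)$ there is $\varepsilon_0\in(0,1]$, depending only on $L$ and $\lambda$, such that

$$\varepsilon_0(\Delta\phi^\lambda)^2\le\lambda q+(1-\lambda)q_0.$$

This is (20) for $\phi^\lambda$. The function $\phi^\lambda$ vanishes at complementary pairs, and the argument for (16) shows that it vanishes nowhere else. Theorem 5.1 completes the proof. ∎

**Corollary 5.1.** *For $2\le p<\infty$, the function $\phi_p$ has a dimension-free extension that is regular in all orders, with a Lipschitz constant independent of the order. For $1<p<2$ and $n\ge3$, every locally Lipschitz extension $\Phi$ of $\phi_p$ to order $n$ fails the quadratic test. That is, $\partial E_\Phi$ contains a singular element at the solution of some strongly convex problem (9).*

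*Proof.* For $p\ge2$, the $p$-norm is nonexpansive with respect to the Euclidean norm. Thus

$$(\Delta a+\Delta b-\Delta\phi_p)^2\le(\Delta a)^2+(\Delta b)^2,$$

which is (20) with $\varepsilon_0=1/2$. Theorem 5.1 applies.

Let $1<p<2$. The function $\phi_p$ is normalized. As $t\downarrow0$, its gradient $(u,v)$ at $(1,t)$ satisfies $u=O(t^p)$ and $v=1-t^{p-1}+O(t^p)$. Therefore

$$(u+v-1)^2=t^{2p-2}(1+o(1)),\qquad4uv=O(t^p).$$

Since $2p-2<p$, condition (4) fails, and Theorem 5.2(a) applies. ∎

The failure for $p<2$ does not occur over the orthant. For every $p>1$, the elements of $\partial\phi_p(0,0)$ are nonnegative and nonzero. Hence $\operatorname{Diag}(u)+\operatorname{Diag}(v)L$ is nonsingular for every positive definite matrix $L$ and all choices $(u_i,v_i)\in\partial\phi_p(0,0)$.

## 6. Conclusions.

Among normalized homogeneous dimension-free Lipschitz SDC complementarity functions, inequality (3) characterizes nonsingularity on the strongly convex problems (9). Under the tangency condition (12), it characterizes the equivalence between nonsingularity and strong regularity at local minimizers of NLSDPs. Its scalar form (4) determines which normalized homogeneous NCP functions have regular matrix extensions, up to an arbitrarily small admixture of the minimum function. For the generalized FB family the answer is exact.

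Three limits of these results should be noted. First, we do not decide whether a function that satisfies (4), but not (20), always has a regular extension. Second, the exact extensions in Theorem 5.1 are obtained as limits. We have not shown that they are semismooth or that their squared norms are differentiable, and Remark 5.2 covers only their semialgebraic approximants. Third, the obstruction concerns Clarke's Jacobian, and it does not exclude nonsingularity of the smaller B-subdifferential.

## Appendix.

*Proof of Lemma 2.1.* The restrictions to $D$ of the elements of $\partial\Psi(z)$ form a compact convex set, which depends upper semicontinuously on $z$. It therefore suffices to treat the derivative $B$ of $\Psi|_D$ at a point $z$ where this derivative exists.

Let $\rho_s$ be a standard mollifier of radius $s$ on $D$, and let $\kappa_t$ be one of radius $t$ on the whole space. Let $J_{s,t}$ be the derivative at $z$ of $\Psi*\kappa_t*\rho_s$. It is an average of derivatives of $\Psi$ at points within distance $s+t$ of $z$. So any iterated cluster point $J$, taken first as $t\downarrow0$ and then as $s\downarrow0$, belongs to $\partial\Psi(z)$. For $w\in D$,

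$$J_{s,t}w=\int_D(\Psi*\kappa_t)(z-u)\,\langle\nabla\rho_s(u),w\rangle\,du\ \longrightarrow\ \int_D\Psi(z-u)\,\langle\nabla\rho_s(u),w\rangle\,du\qquad(t\downarrow0).$$

Insert $\Psi(z-u)=\Psi(z)-Bu+o(\|u\|)$ and integrate by parts. The last integral equals $Bw+o(1)$ as $s\downarrow0$. Hence $J|_D=B$. ∎
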